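\documentclass[a4paper]{article}
\usepackage[english]{babel}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumerate}
\usepackage[margin=2.8cm]{geometry}

\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{lem}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{defi}{Definition}[section]
\newtheorem{rem}{Remark}[section]
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ind}{\mathbf{1}}

\title{A direct proof of the second-order necessary conditions\\
for the time crisis problem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the first- and second-order necessary optimality
conditions of Bayen and Pfeiffer for the finite-horizon time crisis problem.
As in their work, the data are of class $C^2$, the optimal control is bounded,
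the gradients of the active control constraints are uniformly linearly
independent, and the optimal trajectory meets the boundary of the constraint
set at finitely many times, all of them transverse crossings. Changing the
speed of time just before each crossing gives an invertible triangular matrix.
This matrix determines a normal multiplier at the outset, and the optimality
conditions then follow from two expansions of one Lagrangian. No maximum
principle or other result of optimal control theory is used.
\end{abstract}

\noindent\textbf{Keywords.} Time crisis problem, Pontryagin multipliers,
second-order necessary conditions.

\section{Introduction}

Consider a control system $\dot x=f(x,u)$ in $\R^n$ and a closed set
$K\subset\R^n$. The \emph{time crisis problem} asks for a control whose
trajectory $x_u$ stays outside $K$ for as short a time as possible. With a
finite horizon $T$ and a terminal pay-off $\phi$, it reads
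\begin{equation}\label{TC}
\inf_{u}\ J_T(u):=\phi(x_u(T))+\int_0^T\ind_{K^c}(x_u(t))\dd t. \tag{TC}
\end{equation}
The problem comes from viability theory \cite{DSP}. Its integrand jumps when
the state crosses the boundary of $K$, so the usual optimality conditions do
not apply as they stand.

For transverse crossings, first-order conditions follow from the hybrid
maximum principle \cite{BR,HT}; the transversality hypothesis is weakened in
\cite{BBR}. Hybrid problems can often be reduced to classical ones by
duplicating the state \cite{DK}. When the switchings are dictated by the
position of the state, this reduction has to be adapted, which is done at first
order in \cite{BBB}.

Second-order conditions for \eqref{TC} are due to Bayen and Pfeiffer \cite{BP}.
For a bounded optimal control with transverse crossings and qualified control
constraints, they show that a Pontryagin multiplier exists, that it is normal
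and unique up to a factor, and that an associated quadratic form is nonnegative
on a critical cone. For one crossing, this is \cite[Theorem~4.1 and
Proposition~4.1]{BP}. The case of several crossings is stated without detailed
proof in \cite[Theorems~5.1 and~5.2]{BP}. Their argument reduces \eqref{TC} to
a Mayer problem for a duplicated system and applies the general first- and
second-order theory of \cite{BDP} to a family of localized problems. The
localization is removed by weak-$*$ compactness of the multipliers, and
normality comes last. We know of no other proof of the second-order conditions.

We prove these results directly, for any finite number $r\geq1$ of transverse
crossings, by establishing normality first. Once the speed of time is made a
control, keeping the crossings and the horizon in place amounts to $r+1$ scalar
constraints. They can be restored by changing the speed on $r+1$ short
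intervals, because the corresponding Jacobian matrix is triangular and, by
transversality, invertible. This fixes a multiplier before any variation is
chosen, so no compactness argument is needed. Needle variations then give the
first-order conditions, and parabolic variations give the second-order
condition, which we obtain on a cone containing that of \cite{BP}. Apart from
basic facts on integration and differential equations, we use only the
contraction principle in $\R^{r+1}$ and the Karush--Kuhn--Tucker theorem in
$\R^m$.

The individual devices are classical. Treating the speed of time as a control
is the $v$-change of time of Dubovitskii and Milyutin, see \cite{DO18}; it is
also used in \cite{AM} for the second-order analysis of switching times.
Restoring constraints by a contraction is Lyusternik's argument.
Lemma~\ref{lem:incr} is an increment formula of Rozonoer's type \cite{Roz}.
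Parabolic variations and truncation of critical directions are standard
\cite{BZ,BO}, as is the argument for the constancy of the Hamiltonian in
Section~\ref{sec:unique}. The sign argument in Step~2 of
Proposition~\ref{prop:key} is that of \cite[Proposition~3.1]{BP}. Our
contribution is the way they are combined, and each is proved where it is used.

Section~\ref{sec:setting} lists the assumptions. Section~\ref{sec:reform}
constructs the Lagrangian and proves the one inequality in which optimality is
used. Section~\ref{sec:noc} derives the first-order conditions, the
second-order conditions and the uniqueness of the multiplier. Numbered
references to \cite{BP} are to its arXiv version of February 2019.
Remarks~\ref{rem:hyp}, \ref{rem:sign} and~\ref{rem:unique} explain the points at
which its statements have to be made precise or corrected.

\section{Setting of the problem and assumptions}\label{sec:setting}

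We fix $T>0$, $x_0\in\R^n$ and a closed set $U\subset\R^m$. The maps
$f:\R^n\times\R^m\to\R^n$ and $\phi:\R^n\to\R$ are of class $C^2$, and
$|f(x,u)|\le C(1+|x|)$ on $\R^n\times U$. For $u\in L^\infty(0,T;U)$, the
solution of $\dot x=f(x,u)$, $x(0)=x_0$, is denoted by $x_u$. Throughout the
paper, $\bar u$ minimizes $J_T$ over $L^\infty(0,T;U)$, $\bar x:=x_{\bar u}$,
and the following assumptions hold.

\begin{enumerate}[(H1)]
\item $U=\{u\,;\,c_i(u)\le0,\ 1\le i\le l\}$ with $c:\R^m\to\R^l$ of class
$C^2$. Let $I(t):=\{i\,;\,c_i(\bar u(t))=0\}$ and let $B(t)$ be the matrix with
rows $Dc_i(\bar u(t))$, $i\in I(t)$. There is $\mu>0$ such that
$|B(t)^\top\xi|\ge\mu|\xi|$ for a.e.\ $t$ and all $\xi\in\R^{I(t)}$.
\item $K=\{x\,;\,g(x)\le0\}$ with $g:\R^n\to\R$ of class $C^1$.
\item The function $g(\bar x(\cdot))$ is negative at $0$, vanishes exactly at
$r\geq 1$ \emph{crossing times} $\tau_1<\dots<\tau_r$ in $(0,T)$, and changes
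sign at each of them. The one-sided limits $\bar u(\tau_j^\pm)$ exist, and
\[
\nabla g(\bar x(\tau_j))\cdot f_j^\pm\ne0,\qquad\text{where }
f_j^\pm:=f(\bar x(\tau_j),\bar u(\tau_j^\pm)).
\]
\end{enumerate}

We set $\tau_0:=0$ and $\tau_{r+1}:=T$, and call the intervals
$(\tau_{j-1},\tau_j)$ \emph{arcs}. The function
$\chi(t):=\ind_{K^c}(\bar x(t))$ is constant on each arc, and
$\chi(\tau_j^-)-\chi(\tau_j^+)=(-1)^j$. By (H1), the right inverse
$B^+:=B^\top(BB^\top)^{-1}$ of $B$ is measurable in $t$ and has norm at most
$1/\mu$; it is zero if $I(t)$ is empty. The symbol $[t]$ means evaluation along
the optimal process, as in $f[t]=f(\bar x(t),\bar u(t))$.

\begin{rem}\label{rem:hyp}
These assumptions are no stronger than those used in \cite{BP}. Condition (2.6)
there, up to misprints, is the uniform linear independence of the gradients of
the constraints with $c_i(\bar u(t))\ge-\delta$, which implies (H1). We do not
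need the velocity sets to be compact or convex.

The boundedness of $\bar u$ is tacit in \cite{BP}, whose proofs are set in
$L^\infty$. It is automatic for compact $U$ and cannot be dropped in general.
Indeed, let $U=\{u\in\R^2\,;\,u_1\le0\}$ and $f=2+\beta(u_1(1+u_2^2))$, with
$\beta$ smooth, $\beta(\R_-)=[-1,0]$, $\beta(0)=0$ and $\beta'(0)=1$. Take
$K=\R_-$, $x_0=-1$, $T=2$ and $\phi(x)=-x$. Every control with $u_1=0$ is
optimal, and after the crossing, \eqref{eq:kkt} below with $\alpha=1$ forces
$\nu=1+u_2^2$, which need not be bounded.
\end{rem}

\section{Reformulation with a variable speed of time}\label{sec:reform}

\subsection{Time transformation}

Let $\mathcal W:=L^\infty(0,T;U)\times L^\infty(0,T)$. For
$w=(u,\theta)\in\mathcal W$, let $x_w$ be the solution of
\[
\dot x=\theta f(x,u),\qquad x(0)=x_0,
\]
and define
\[
\Phi(w):=\phi(x_w(T))+\int_0^T\theta\chi\dd t,\qquad
G(w):=\Big(g(x_w(\tau_1)),\dots,g(x_w(\tau_r)),\int_0^T\theta\dd t-T\Big)
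\in\R^{r+1}.
\]
The pair $\bar w:=(\bar u,1)$ satisfies $\Phi(\bar w)=J_T(\bar u)$ and
$G(\bar w)=0$. Given $\eta>0$ smaller than the length of every arc, we shall
correct the speed $\theta$ by a vector $a\in\R^{r+1}$ as follows:
\[
w\oplus a:=(u,\theta+a\cdot e),\qquad\text{where }
e_j:=\ind_{(\tau_j-\eta,\tau_j)},\quad 1\le j\le r+1 .
\]

We recall the dependence of $x_w$ on $w$, as given by Gronwall's lemma. On
subsets of $\mathcal W$ that are bounded in $L^\infty$, the map $w\mapsto x_w$
is Lipschitz from $L^1$ to $C([0,T];\R^n)$. The map $a\mapsto x_{w\oplus a}$ is
differentiable, and its partial derivatives $z_j$ at $a=0$ solve
\begin{equation}\label{eq:z}
\dot z_j=\theta D_xf(x_w,u)z_j+e_jf(x_w,u),\qquad z_j(0)=0.
\end{equation}
Hence the $z_j$ are Lipschitz functions of $w$ in the same sense. Let
$D_aG(w)$ and $D_a\Phi(w)$ be the derivatives of $a\mapsto G(w\oplus a)$ and
$a\mapsto\Phi(w\oplus a)$ at $a=0$. It follows that $G$, $D_aG$ and $D_a\Phi$
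are continuous for the $L^1$ norm on $L^\infty$-bounded subsets of
$\mathcal W$.

\begin{lem}\label{lem:M}
For $\eta$ small enough, the matrix $M:=D_aG(\bar w)$ is invertible.
\end{lem}

\begin{proof}
Take $w=\bar w$ in \eqref{eq:z}. The function $z_k$ vanishes on
$[0,\tau_k-\eta]$, so $M_{jk}=\nabla g(\bar x(\tau_j))\cdot z_k(\tau_j)=0$ for
$j<k$, and $M$ is triangular. For $j\le r$, we have
$z_j(\tau_j)=\eta f_j^-+o(\eta)$, so $M_{jj}\ne0$ for small $\eta$ by (H3).
Finally, $M_{r+1,r+1}=\eta$.
\end{proof}

\subsection{A lower bound for the Lagrangian}

We fix such an $\eta$. Since $M$ is invertible, there is a unique vector
$\lambda=(\bar\gamma,-h)\in\R^r\times\R$ for which the \emph{Lagrangian}
\[
L:=\Phi+\lambda\cdot G\qquad\text{satisfies}\qquad D_aL(\bar w)=0 .
\]

\begin{defi}
A \emph{variation} is a family $w_\eps=(u_\eps,\theta_\eps)\in\mathcal W$,
defined for small $\eps>0$, bounded in $L^\infty$ and with
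$\theta_\eps\ge\frac12$, such that, as $\eps\to0$, $w_\eps\to\bar w$ in $L^1$
and $u_\eps\to\bar u$ uniformly on a neighbourhood of the crossing times.
\end{defi}

The point of the next result is that $w_\eps$ need not satisfy the constraint
$G=0$.

\begin{prop}\label{prop:key}
If $(w_\eps)$ is a variation and $G(w_\eps)=O(\eps^q)$ for some $q>0$, then
\[
\liminf_{\eps\to0}\ \frac{L(w_\eps)-L(\bar w)}{\eps^q}\ge0 .
\]
\end{prop}

\begin{proof}
\emph{Step 1: restoring the constraints.} Let
$\Psi_\eps(a):=a-M^{-1}G(w_\eps\oplus a)$. By continuity of $D_aG$, there is a
ball centred at $0$ on which $\|D\Psi_\eps\|\le\frac12$ for all small $\eps$.
Since $\Psi_\eps(0)=O(\eps^q)$, for small $\eps$ the map $\Psi_\eps$ is a
contraction of the closed ball of radius $2|\Psi_\eps(0)|$ into itself. Its
fixed point $a_\eps$ satisfies
\[
a_\eps=O(\eps^q),\qquad G(w_\eps')=0,\qquad\text{where }
w_\eps'=(u_\eps,\theta_\eps'):=w_\eps\oplus a_\eps .
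\]
The trajectory $x_\eps'$ of $w_\eps'$ converges uniformly to $\bar x$, and
$\theta_\eps'\ge\frac14$ for small $\eps$.

\emph{Step 2: $g(x_\eps')$ and $g(\bar x)$ have the same sign.} By (H3), we can
choose $\omega>0$ so that on each interval $(\tau_j-\omega,\tau_j)$ and
$(\tau_j,\tau_j+\omega)$, the derivative
$\frac{\mathrm d}{\mathrm dt}g(\bar x)=\nabla g(\bar x)\cdot f(\bar x,\bar u)$
has a constant sign and is bounded away from zero, and $u_\eps\to\bar u$
uniformly. For small $\eps$, the derivative
$\frac{\mathrm d}{\mathrm dt}g(x_\eps')
=\theta_\eps'\nabla g(x_\eps')\cdot f(x_\eps',u_\eps)$
has that same sign a.e.\ on the interval. As $g(x_\eps')$ and $g(\bar x)$ both
vanish at $\tau_j$, their signs agree on $(\tau_j-\omega,\tau_j+\omega)$. On the
rest of $[0,T]$, $|g(\bar x)|$ has a positive lower bound, so the signs agree by
uniform convergence. Thus $\ind_{K^c}(x_\eps')=\chi$ for small $\eps$.

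\emph{Step 3: comparing the costs.} Since $\int_0^T\theta_\eps'\dd t=T$, the
map $\pi(t):=\int_0^t\theta_\eps'\dd s$ is a bi-Lipschitz bijection of $[0,T]$.
The control $u_\eps\circ\pi^{-1}$ is admissible for \eqref{TC}, with trajectory
$x_\eps'\circ\pi^{-1}$. By Step~2 and a change of variable, its cost is
$\Phi(w_\eps')$. The optimality of $\bar u$ gives
\[
L(w_\eps')=\Phi(w_\eps')\ge\Phi(\bar w)=L(\bar w).
\]
On the other hand, $D_aL$ is continuous and vanishes at $\bar w$, so
\[
|L(w_\eps')-L(w_\eps)|\le|a_\eps|\sup_{0\le s\le1}|D_aL(w_\eps\oplus sa_\eps)|
=o(\eps^q). \qedhere
\]
\end{proof}

\section{Necessary optimality conditions}\label{sec:noc}

\subsection{First-order conditions in Pontryagin form}

The Hamiltonian and the augmented Hamiltonian are
\[
H(x,p,u):=p\cdot f(x,u),\qquad H^a(x,p,u,\nu):=H(x,p,u)+\nu\cdot c(u).
\]
The \emph{costate} associated with $(\alpha,\gamma)\in\R\times\R^r$ is the
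unique function $p$, Lipschitz on each arc, such that
\begin{equation}\label{eq:costate}
\dot p=-\nabla_xH(\bar x,p,\bar u),\qquad p(T)=\alpha\nabla\phi(\bar x(T)),
\qquad p(\tau_j^-)-p(\tau_j^+)=\gamma_j\nabla g(\bar x(\tau_j)).
\end{equation}
For $1\le j\le r$, we also set
\[
\rho_j:=\frac{\ind_{(\tau_{j-1},\tau_j)}}{\tau_j-\tau_{j-1}}
-\frac{\ind_{(\tau_j,\tau_{j+1})}}{\tau_{j+1}-\tau_j}.
\]

\begin{defi}\label{def:mult}
A non-zero triplet
$(\alpha,\gamma,\nu)\in\R_+\times\R^r\times L^\infty(0,T;\R^l)$, with costate
$p$, is a \emph{Lagrange multiplier} if
\begin{gather}
\nu(t)\ge0,\qquad\nu(t)\cdot c(\bar u(t))=0,\qquad\nabla_uH^a[t]=0
\qquad\text{for a.e.\ }t,\label{eq:kkt}\\
\int_0^T\rho_j(t)H[t]\dd t+(-1)^j\alpha=0,\qquad1\le j\le r.\label{eq:mean}
\end{gather}
It is a \emph{Pontryagin multiplier} if moreover, for a.e.\ $t$,
\begin{equation}\label{eq:pmp}
H[t]\le H(\bar x(t),p(t),v)\qquad\text{for all }v\in U.
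\end{equation}
\end{defi}

Since $\int_0^T\rho_j\chi\dd t=(-1)^j$, condition \eqref{eq:mean} says that
$H[t]+\alpha\chi(t)$ has the same mean value on all arcs. Condition
\eqref{eq:kkt} determines $\nu$ from $p$:
\begin{equation}\label{eq:nu}
(\nu_i(t))_{i\in I(t)}=-B^+(t)^\top\nabla_uH[t],\qquad
\nu_i(t)=0\quad\text{for }i\notin I(t).
\end{equation}

\begin{rem}\label{rem:sign}
The jump of $p$ is printed with the opposite sign in \cite[(4.14)]{BP} and in
\cite[Theorem~5.1]{BP}. The sign in \eqref{eq:costate} is the one produced by
the proof of \cite[Lemma~4.2]{BP}, and it is the one that matches the term
$+\gamma D^2g$ in the quadratic form. At first order, the choice only replaces
$\gamma$ by $-\gamma$.
\end{rem}

From now on, $\bar p$ is the costate associated with $(1,\bar\gamma)$. The
symbol $[t]$ refers to $\bar p$ until Section~\ref{sec:unique}.

\begin{lem}\label{lem:incr}
Let $w=(u,\theta)\in\mathcal W$ and $y:=x_w-\bar x$. Then
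\begin{equation}\label{eq:incr}
L(w)-L(\bar w)=R(y)+\int_0^T\Big(\theta\big(H(x_w,\bar p,u)+\chi-h\big)
-\big(H[t]+\chi-h\big)-D_xH[t]y\Big)\dd t,
\end{equation}
where $R(y)=o(\|y\|_\infty)$ as $\|y\|_\infty\to0$. If $g$ is of class $C^2$,
then $R(y)=\frac12Q(y)+o(\|y\|_\infty^2)$, where
\[
Q(y):=D^2\phi(\bar x(T))(y(T))^2
+\sum_{j=1}^r\bar\gamma_jD^2g(\bar x(\tau_j))(y(\tau_j))^2 .
\]
\end{lem}

\begin{proof}
Let $R(y)$ be the remainder in the first-order Taylor expansion of
$\phi(x_w(T))+\sum_j\bar\gamma_jg(x_w(\tau_j))$ at $\bar x$. It satisfies the
stated estimates, and
\[
L(w)-L(\bar w)=R(y)+\nabla\phi(\bar x(T))\cdot y(T)
+\sum_{j=1}^r\bar\gamma_j\nabla g(\bar x(\tau_j))\cdot y(\tau_j)
+\int_0^T(\theta-1)(\chi-h)\dd t .
\]
By \eqref{eq:costate} and $y(0)=0$, the terms that are linear in $y$ add up to
the integral over all the arcs of
$\frac{\mathrm d}{\mathrm dt}(\bar p\cdot y)
=\theta H(x_w,\bar p,u)-H[t]-D_xH[t]y$.
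\end{proof}

\begin{thm}\label{thm:first}
Under {\rm(H1)--(H3)}, there is $\bar\nu$ such that $(1,\bar\gamma,\bar\nu)$ is
a Pontryagin multiplier. Moreover,
\begin{equation}\label{eq:const}
H[t]+\ind_{K^c}(\bar x(t))=h\qquad\text{for a.e.\ }t\in(0,T).
\end{equation}
\end{thm}

\begin{proof}
Let $s\in(0,T)$ be a Lebesgue point of $t\mapsto H[t]$ that is not a crossing
time. Given $(v,\vartheta)\in U\times[\frac12,\frac32]$, let $w_\eps$ be equal
to $(v,\vartheta)$ on $(s,s+\eps)$ and to $\bar w$ elsewhere. This is a
variation, with $\|x_{w_\eps}-\bar x\|_\infty=O(\eps)$ and $G(w_\eps)=O(\eps)$.
Outside $(s,s+\eps)$, the integrand in \eqref{eq:incr} is $O(\eps^2)$. We
divide \eqref{eq:incr} by $\eps$ and apply Proposition~\ref{prop:key} with
$q=1$:
\[
\vartheta\big(H(\bar x(s),\bar p(s),v)+\chi(s)-h\big)\ge H[s]+\chi(s)-h .
\]
The choice $\vartheta=1$ gives \eqref{eq:pmp}. The choices $v=\bar u(s)$ and
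$\vartheta=\frac12,\frac32$ give \eqref{eq:const}, which implies
\eqref{eq:mean}.

The Karush--Kuhn--Tucker theorem \cite[Theorem~12.1]{NW} states that if $v$
minimizes a $C^1$ function $\ell$ on $\{c\le0\}$ and the gradients of the
constraints active at $v$ are linearly independent, then
$\nabla\ell(v)+Dc(v)^\top\nu=0$ for some $\nu\ge0$ with $\nu\cdot c(v)=0$. By
\eqref{eq:pmp} and (H1), it provides for a.e.\ $t$ a vector $\bar\nu(t)$
satisfying \eqref{eq:kkt}. Formula \eqref{eq:nu} shows that $\bar\nu$ is
measurable and bounded.
\end{proof}

\subsection{Second-order conditions}

In this subsection, $g$ is of class $C^2$; the quadratic form, here as in
\cite{BP}, contains $D^2g$. For
$(\delta u,\sigma)\in L^2(0,T;\R^m)\times L^2(0,T)$, let $\delta x$ solve
\begin{equation}\label{eq:lin}
\frac{\mathrm d}{\mathrm dt}\delta x=Df[t](\delta x,\delta u)+\sigma f[t],
\qquad\delta x(0)=0,
\end{equation}
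and set
\begin{align*}
G'(\delta u,\sigma)&:=\Big(Dg(\bar x(\tau_1))\delta x(\tau_1),\dots,
Dg(\bar x(\tau_r))\delta x(\tau_r),\int_0^T\sigma\dd t\Big),\\
\Omega(\delta u,\sigma)&:=Q(\delta x)
+\int_0^T\Big(D^2H^a[t](\delta x,\delta u)^2
+2\sigma\,DH[t](\delta x,\delta u)\Big)\dd t .
\end{align*}
The derivatives of $H$ and $H^a$ are taken in $(x,u)$, with $\bar p$ and
$\bar\nu$ fixed. Both $G'$ and $\Omega$ are continuous on $L^2\times L^2$.
Comparing \eqref{eq:lin} with \eqref{eq:z} gives $G'(0,a\cdot e)=Ma$.

The \emph{critical cone} $\mathcal C$ is the set of pairs $(\delta u,\sigma)$
such that $G'(\delta u,\sigma)=0$ and, for a.e.\ $t$,
\begin{equation}\label{eq:cone}
Dc_i(\bar u(t))\delta u(t)\le0\quad\text{and}\quad
\bar\nu_i(t)Dc_i(\bar u(t))\delta u(t)=0\qquad\text{for all }i\in I(t).
\end{equation}

To recover the setting of \cite{BP}, take $\sigma=\rho\cdot\delta\tau$ with
$\delta\tau\in\R^r$. Then $\int_0^T\sigma\dd t=0$, and \eqref{eq:lin} and
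$\Omega$ are the linearized system and the quadratic form of \cite{BP}. The
critical cone of \cite{BP} consists of the pairs $(\delta u,\delta\tau)$ such
that
\begin{equation}\label{eq:BPcone}
\begin{gathered}
D\phi(\bar x(T))\delta x(T)+\sum_{j=1}^r(-1)^j\delta\tau_j\le0,\qquad
Dg(\bar x(\tau_j))\delta x(\tau_j)=0\quad(1\le j\le r),\\
Dc_i(\bar u(t))\delta u(t)=0\quad\text{for a.e.\ $t$ and all }i\in I(t).
\end{gathered}
\end{equation}
For every such pair, $(\delta u,\rho\cdot\delta\tau)$ belongs to $\mathcal C$.

\begin{thm}\label{thm:second}
Assume {\rm(H1)--(H3)} and that $g$ is of class $C^2$. Then $\Omega\ge0$ on
$\mathcal C$. In particular, $\Omega(\delta u,\rho\cdot\delta\tau)\ge0$ for all
$(\delta u,\delta\tau)\in L^2(0,T;\R^m)\times\R^r$ satisfying
\eqref{eq:BPcone}.
\end{thm}

\begin{proof}
\emph{Step 1: truncation.} Let $(\delta u,\sigma)\in\mathcal C$. The sets
\[
A_k:=\big\{t\,;\ |\delta u(t)|+|\sigma(t)|\le k\ \text{ and }\
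c_i(\bar u(t))\le-1/k\ \text{ for all }i\notin I(t)\big\}
\]
increase to a set of full measure. Define
\[
v_k:=\ind_{A_k}\delta u,\qquad a_k:=-M^{-1}G'(v_k,\ind_{A_k}\sigma),\qquad
\sigma_k:=\ind_{A_k}\sigma+a_k\cdot e .
\]
The functions $v_k$ and $\sigma_k$ are bounded, and $G'(v_k,\sigma_k)=0$. Since
$G'(\delta u,\sigma)=0$, we have $a_k\to0$, and so
$(v_k,\sigma_k)\to(\delta u,\sigma)$ in $L^2$. We now fix $k$ and denote by
$\delta x_k$ the solution of \eqref{eq:lin} for $(v_k,\sigma_k)$. All remainders
below are uniform in $t$.

\emph{Step 2: a parabolic variation.} Let
\[
b:=-\ind_{A_k}B^+\Big(\tfrac12D^2c_i(\bar u)(v_k)^2+\tfrac1k\Big)_{i\in I(t)},
\qquad u_\eps:=\bar u+\eps v_k+\eps^2b,\qquad\theta_\eps:=1+\eps\sigma_k .
\]
The function $b$ is measurable and bounded. For $t\in A_k$ and $i\in I(t)$,
Taylor's formula gives
\[
c_i(u_\eps)=\eps Dc_i(\bar u)\delta u-\eps^2/k+o(\eps^2).
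\]
For $t\in A_k$ and $i\notin I(t)$, we have $c_i(u_\eps)\le-1/k+O(\eps)$, and
outside $A_k$ we have $u_\eps=\bar u$. By \eqref{eq:cone}, it follows that
$u_\eps$ takes its values in $U$ for small $\eps$, and that
\begin{equation}\label{eq:nuc}
-\bar\nu\cdot c(u_\eps)\le\frac{\eps^2}{k}\sum_{i=1}^l\bar\nu_i+o(\eps^2).
\end{equation}
Hence $w_\eps:=(u_\eps,\theta_\eps)$ is a variation. By Gronwall's lemma, its
trajectory $x_\eps$ satisfies
$y_\eps:=x_\eps-\bar x=\eps\,\delta x_k+O(\eps^2)$. Therefore
$G(w_\eps)=\eps G'(v_k,\sigma_k)+O(\eps^2)=O(\eps^2)$.

\emph{Step 3: expansion of the Lagrangian.} By \eqref{eq:const}, the integrand
in \eqref{eq:incr} equals
$\theta_\eps\big(H(x_\eps,\bar p,u_\eps)-H[t]\big)-D_xH[t]y_\eps$. Since
$H^a[t]=H[t]$ and $D_xH^a=D_xH$, this is
\[
\Big(H^a(x_\eps,\bar p,u_\eps,\bar\nu)-H^a[t]-D_xH^a[t]y_\eps\Big)
+\eps\sigma_k\Big(H(x_\eps,\bar p,u_\eps)-H[t]\Big)-\bar\nu\cdot c(u_\eps).
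\]
As $\nabla_uH^a[t]=0$, the first term is
$\frac{\eps^2}2D^2H^a[t](\delta x_k,v_k)^2+o(\eps^2)$. The second is
$\eps^2\sigma_kDH[t](\delta x_k,v_k)+o(\eps^2)$, and the third is bounded above
in \eqref{eq:nuc}. Moreover, $R(y_\eps)=\frac{\eps^2}2Q(\delta x_k)+o(\eps^2)$.
Proposition~\ref{prop:key} with $q=2$ now gives
\[
0\le\liminf_{\eps\to0}\frac{L(w_\eps)-L(\bar w)}{\eps^2}
\le\frac12\,\Omega(v_k,\sigma_k)+\frac1k\sum_{i=1}^l\int_0^T\bar\nu_i\dd t .
\]
Letting $k\to\infty$ yields $\Omega(\delta u,\sigma)\ge0$.
\end{proof}

\subsection{Non-singularity and uniqueness of the multiplier}
\label{sec:unique}

\begin{thm}\label{thm:unique}
Assume {\rm(H1)--(H3)}. Let $(\alpha,\gamma,\nu)$ be a Pontryagin multiplier,
or a Lagrange multiplier for which $H[t]+\alpha\chi(t)$ is constant a.e. Then
$\alpha>0$ and $(\alpha,\gamma,\nu)=\alpha(1,\bar\gamma,\bar\nu)$.
\end{thm}

\begin{proof}
Let $p$ be the costate of $(\alpha,\gamma)$, to which $[t]$ now refers. We
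first reduce the first case to the second. Let $U_0\subset U$ be a compact set
containing $\bar u(t)$ for a.e.\ $t$, and let
$\mathcal H(t):=\min_{v\in U_0}H(\bar x(t),p(t),v)$. This function is Lipschitz
on each arc, and it equals $H[t]$ a.e.\ by \eqref{eq:pmp}. For a.e.\ $t$, the
nonnegative function $s\mapsto H(\bar x(s),p(s),\bar u(t))-\mathcal H(s)$
vanishes at $t$ and is differentiable there. Hence
\[
\dot{\mathcal H}(t)=\nabla_xH[t]\cdot f[t]+\dot p(t)\cdot f[t]=0 .
\]
Thus $H[t]+\alpha\chi(t)$ is constant a.e.\ on each arc, and the constants
coincide by \eqref{eq:mean}.

In both cases, we can therefore equate the one-sided limits of
$H[t]+\alpha\chi(t)$ at $\tau_j$. With the jump condition in
\eqref{eq:costate}, this gives
\[
\gamma_j=\frac{p(\tau_j^+)\cdot(f_j^+-f_j^-)-(-1)^j\alpha}
{\nabla g(\bar x(\tau_j))\cdot f_j^-}.
\]
The vector $p(\tau_j^+)$ depends only on $\alpha,\gamma_{j+1},\dots,\gamma_r$,
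so this formula determines $\gamma_r,\dots,\gamma_1$ successively from
$\alpha$. By Theorem~\ref{thm:first} and linearity, it also holds for
$(\alpha,\alpha\bar\gamma)$. Hence $\gamma=\alpha\bar\gamma$ and
$p=\alpha\bar p$, and then $\nu=\alpha\bar\nu$ by \eqref{eq:nu}. Since the
triplet is non-zero, $\alpha>0$.
\end{proof}

Theorems~\ref{thm:first}, \ref{thm:second} and~\ref{thm:unique} contain
\cite[Theorem~4.1 and Proposition~4.1]{BP} for $r=1$, and
\cite[Theorems~5.1 and~5.2]{BP} for general $r$, with uniqueness understood as
follows.

\begin{rem}\label{rem:unique}
The list of properties in \cite[Theorem~5.1]{BP} omits \eqref{eq:pmp}, and the
constancy of the Hamiltonian is stated after the list. One of these two
properties must be included for uniqueness to hold, and
Theorem~\ref{thm:unique} covers both readings.

For an example, let $\dot x=(1,\sin u)$, $U=[-\pi,\pi]$, $x_0=0$, $T=3$ and
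$g(x)=x_2+(x_1-2)^3$, and let $\phi(x)$ be the real root $s$ of $s+s^3=1-x_2$.
For any trajectory, $s:=\phi(x(3))\ge-1$, and $x_2(t)\ge x_2(3)-(3-t)$ gives
$g(x(t))>0$ for $t>2+s$. Hence $J_T\ge1$. Equality holds for $\bar u=-\pi/2$ on
$(0,1)$ and $\bar u=\pi/2$ on $(1,3)$, which has a single, transverse crossing
at $t=2$. The costate of $(1,\gamma)$ is $(0,\gamma-1)$ before the crossing and
$(0,-1)$ after it. Since $\cos\bar u=0$ and $\int_0^2\sin\bar u\dd t=0$, the
triplet $(1,\gamma,0)$ is a Lagrange multiplier for every $\gamma\in\R$.
\end{rem}

\section{Conclusion}

For a bounded optimal control satisfying (H1)--(H3), with data of class $C^2$,
the first- and second-order necessary conditions for the time crisis problem
are the cases $q=1$ and $q=2$ of Proposition~\ref{prop:key}. The number of
crossings only affects the size of a triangular matrix. Transversality is used
to invert this matrix, to preserve the sign of $g$ along perturbed
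trajectories, and to solve for the jumps of the costate. The method therefore
does not cover tangential contacts with the boundary of $K$.

\end{document}
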